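# The Difficulty Distribution Determines How Fast Outcome-Based RL Teaches Transformers to Reason

Claude

*Autonomous unpublished manuscript*

## Abstract

Ran-Milo, Alexander, Mendel and Cohen showed that policy gradient with final-answer rewards teaches a single-layer Transformer to traverse a graph step by step. Their theorem requires a pretrained model, exact gradients, and training data with no examples of intermediate difficulty. We determine the learning time in their model, up to constant factors, for every training distribution. It is given by one integral involving the generating function of the difficulty. This removes the restriction on the data, improves the accuracy dependence from $\varepsilon^{-2}$ to the optimal $\varepsilon^{-1}$, and covers training from zero attention. For a pretrained model, learning takes polynomial time exactly when examples of logarithmic difficulty have inverse-polynomial mass. We also prove that REINFORCE, with one sampled rollout per update and a randomly perturbed initialization, learns the same algorithm with polynomial overhead.

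## 1 Introduction

Reinforcement learning (RL) that rewards only the final answer can produce long chains of thought [5]. Ran-Milo et al. [1] explained this phenomenon on a graph task, in which a Transformer must find the end of one of two chains of length $n$. Suppose that a fraction $c$ of the training examples need a constant number of steps, and that all others need $\Omega(n)$ steps. Their main theorem says that gradient flow from a pretrained model reaches per-step error $\varepsilon$ in time $O(n^2c^{-1}\varepsilon^{-2})$. They also show that learning takes exponential time when every example needs $\Omega(n)$ steps.

These results leave out all intermediate difficulties, and hence even the uniform distribution. The authors of [1] expect this restriction to be removable. They also list the exact gradients and the symmetric initialization among the assumptions that future work should remove.

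We show that the learning time obeys a single law. Let $q_d$ be the probability that a training example needs $d$ steps, and let $G(p)=\sum_d q_dp^d$. The initial weights determine a *competence* $p_0\in[0,1)$. Up to constant factors, the time to reach error $\varepsilon$ is
$$
n^2\int_{p_0}^{1-\varepsilon}\frac{dp}{(p+1/n)^2\,(1-p)^2\,G'(p)} .
$$
In the setting of [1] this gives $O(n^2c^{-1}\varepsilon^{-1})$, however the remaining mass is distributed. It places the boundary of polynomial-time learning at difficulty $\Theta(\log n)$. It also shows that intermediate examples are valuable. To make whole rollouts correct, the distributions covered by [1] need time $\Omega(n^3/\log n)$, whereas $q_d\propto1/d$ needs $\Theta(n^2\log^2n)$, which is optimal.

Our second result concerns sampled gradients. Sampling noise breaks the symmetry on which the analysis of the flow rests. We bound the curvature of the reward in every direction, including those that break symmetry. It follows that REINFORCE tracks the flow using polynomially many rollouts whenever the flow itself learns in polynomial time from a pretrained model. For data such as the uniform distribution, a small Gaussian initialization of the attention suffices.

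### 1.1 Paper Organization

Sections 2 and 3 recall the model and the task. Section 4 states the results and sketches their proofs. Section 5 discusses limitations, and Section 6 concludes. Appendix A covers related work, and Appendices B–D contain the full proofs.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. A parameter $K\ge2$ will bound the initialization. The relation $x\lesssim y$ means $x\le K^Cy$ for an absolute constant $C$, and $\asymp$ means that it holds in both directions. Matrices carry the Frobenius norm, and Hessians carry the operator norm.

### 2.2 Transformer Architecture

We use the single-layer linear Transformer of [1]. Its tokens are the vertices $[2n]$ and the directed edges between them, embedded as one-hot vectors. If the last token is $v$, the logit vector is $\sum_xA_{v,x}V_{x,:}$, summed over the tokens $x$ in the context.

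The value matrix is fixed: $V_{(u,w),k}=\mathbb 1\{k\in\{u,w\}\}$, and vertex tokens have zero value. The output is masked to the vertices other than $v$. Thus the next vertex $k\ne v$ is drawn with probability proportional to
$$
\exp\Big(\sum_{e\ni k}A_{v,e}\Big),\tag{1}
$$
where $e$ ranges over the edges of the prompt. Only the entries $A_{v,(u,w)}$ with $u\neq w$ matter, and we identify $A$ with these entries.

### 2.3 Reinforcement Learning

Let $R(A)$ be the expected reward. We consider gradient flow, $\dot A=\nabla R(A)$, and REINFORCE [4],
$$
A_{i+1}=A_i+\eta\,\mathrm{rew}(\tau_i)\,\nabla_A\log\Pr\nolimits_{A_i}(\tau_i),
$$
where $\tau_i$ is one rollout on a fresh training example.

## 3 The Task: Chain Identification

The $2n$ vertices are arranged uniformly at random into two directed chains $a_1\to\dots\to a_n$ and $b_1\to\dots\to b_n$. The prompt lists their edges and then a starting vertex, which lies on a uniformly chosen chain. Generation stops at $a_n$ or $b_n$. The reward is $1$ if the rollout ends on its starting chain, and $0$ otherwise.

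Write $v^+$ and $v^-$ for the successor and predecessor of $v$. A step from $v$ to $v^+$ is *forward*, and a rollout of forward steps is a *chain traversal*. Let $\mathrm{err}(A)$ be the largest probability of a non-forward step, over all graphs and all nonterminal vertices. If $\mathrm{err}(A)\le\delta/n$, then on every input the rollout is a chain traversal with probability at least $1-\delta$.

The *learning time* of gradient flow is
$$
T_\varepsilon=\inf\{t\ge 0:\ \mathrm{err}(A(t'))\le\varepsilon\ \text{ for all }t'\ge t\}.
$$

## 4 Dynamical Analysis

### 4.1 Data Distribution

The *depth* of a vertex is $d(a_j)=d(b_j)=n-j$. The *difficulty* of an example is the depth of its starting vertex. It equals $d\in[n-1]$ with probability $q_d$. We put
$$
G(p)=\sum_{d=1}^{n-1}q_dp^d,\qquad c_s=q_1+\dots+q_s .
$$
In [1], $c_s$ is called the $s$-simplicity mass.

### 4.2 Technical Assumptions

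Call $A$ *symmetric* if $A_{v,(u,w)}$ equals $\alpha$ for $v=u$, $\beta$ for $v=w$, and $\gamma$ otherwise. For symmetric $A$ define
$$
F=e^{\alpha-\gamma},\quad B=e^{\beta-\gamma},\quad \lambda=e^{-\gamma},\quad M=2n-4+4\lambda,\quad \phi=\frac{F-1}M,\quad\psi=\frac{B-1}M .
$$

**Definition 1.** If $\alpha\ge\gamma$, the *competence* of $A$ is the unique $p\in[0,1)$ with
$$
\phi=\frac p{1-p}+\psi p .
$$

The right side is strictly increasing in $p$ because $\psi>-1$. Lemma 3 will show that an example of difficulty $d$ is solved with advantage $\asymp p^d$ over guessing.

**Definition 2.** A symmetric $A$ is *$K$-bounded* if $\alpha\ge\gamma$, $|\gamma|\le\log K$ and $B\le Kn$. It is *pretrained* if, in addition, $\alpha\ge\beta$ and $1/K\le p\le1-1/K$.

The initializations allowed in [1] are pretrained for a constant $K$ (Appendix C). Boundedness is much weaker. It allows $A=0$, and it allows models that prefer backward steps to forward ones.

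### 4.3 One Integral Determines the Learning Time

For an initialization with competence $p_0$, let
$$
I(\varepsilon)=\int_{p_0}^{1-\varepsilon}\frac{dp}{(p+1/n)^2(1-p)^2G'(p)},
$$
with $I(\varepsilon)=0$ if $1-\varepsilon\le p_0$.

**Theorem 1.** *There are absolute constants $C,n_0$ for which the following holds. Let $n\ge n_0$, let $A(0)$ be $K$-bounded, and let $q$ be any distribution with $G'(p_0)>0$. For $\varepsilon\in(0,1)$ put $\Lambda=(K\varepsilon^{-1/n})^C$. Then*
$$
\Lambda^{-1}n^2I(\Lambda\varepsilon)\ \le\ T_\varepsilon\ \le\ \Lambda\, n^2I(\varepsilon/\Lambda).
$$
*In particular, $T_\varepsilon\asymp n^2I(\varepsilon)$ whenever $e^{-n}\le\varepsilon\le\frac12(1-p_0)(eK)^{-C}$.*

The condition $G'(p_0)>0$ fails only if $p_0=0$ and $q_1=0$. In that case $A(0)$ is a critical point.

*Proof sketch (full proof in Appendix B).* The advantage over guessing changes sign when the chains are exchanged. Transitions to unrelated vertices therefore cancel from its harmonic equation, leaving a tridiagonal system with a product solution. Differentiating the product shows that examples of every difficulty increase $\alpha$. A telescoping identity compares the product with $p^d$. This gives $\mathrm{err}\asymp1-p$ and $\dot p\asymp n^{-2}(p+1/n)^2(1-p)^2G'(p)$, which we integrate. ∎

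Every symmetric matrix with $\alpha>\gamma$ is $K$-bounded for some $K$. So the data affects the speed of learning but not its limit.

**Corollary 1.** *Let $n\ge n_0$. For every $q$ and every symmetric initialization with $\alpha>\gamma$, we have $\mathrm{err}(A(t))\to0$.*

This includes the backward-biased solutions constructed in [1], which earn nearly full reward through very long rollouts. Gradient flow leaves them and converges to chain traversal.

### 4.4 Logarithmic Difficulty Is the Threshold

In the remaining corollaries, $K$ is fixed and $n$ is sufficiently large in terms of the fixed parameters.

**Corollary 2.** *From a pretrained initialization, for every $q$, every $s$ with $c_s>0$ and every $\varepsilon\in(0,1)$,*
$$
T_\varepsilon\lesssim\frac{n^2}{c_s}\Big(sK^s+\frac1\varepsilon\Big)\,\varepsilon^{-O(1/n)} .
$$
*Conversely, if $q_1=c$ and $q_{n-1}=1-c$, then $T_\varepsilon\gtrsim n^2/(c\varepsilon)$ for all $\varepsilon$ between $\log(n/c)/(n-2)$ and a small constant.*

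The last factor in the upper bound is $O(1)$ for $\varepsilon\ge e^{-n}$. For large $n$, Corollary 2 contains the main theorem of [1], without the restriction on intermediate difficulties and with the optimal rate.

**Corollary 3.** *Fix a sufficiently small $\varepsilon>0$. From a pretrained initialization, for every $q$ and $s$,*
$$
T_\varepsilon\gtrsim\frac{n^2}{c_s+e^{-s/(4K)}} .
$$
*Consequently, $T_\varepsilon\le n^{O(1)}$ if and only if $c_s\ge n^{-O(1)}$ for some $s=O(\log n)$.*

One-step examples can replace pretraining altogether.

**Corollary 4.** *If $A(0)=0$ and $q_1>0$, then $T_\varepsilon\lesssim n^2q_1^{-1}(n+1/\varepsilon)$ for all $\varepsilon\in[e^{-n},1)$.*

### 4.5 Intermediate Examples Accelerate Learning

We now ask for whole rollouts to be correct.

**Corollary 5.** *Fix $\delta\in(0,1)$, let $\varepsilon=\delta/n$, and start from a pretrained initialization.*

1. *Every $q$ has $T_\varepsilon=\Omega(n^2\log^2n)$.*
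2. *The distribution $q_d\propto1/d$ has $T_\varepsilon=O(n^2\log^2n)$.*
3. *If $q_d=0$ for $s<d\le\lceil an\rceil$, with $s$ and $a\in(0,1)$ fixed, then $T_\varepsilon=\Omega(n^3/\log n)$.*

Item 3 applies to every distribution covered by the main theorem of [1].

### 4.6 Sampled Rollouts and Asymmetric Initialization Suffice

**Theorem 2.** *For each $K$ there is $C=C(K)$ for which the following holds. Let $n\ge C$, $\varepsilon\in[e^{-n},1/2]$ and $\delta\in(0,1)$. Suppose that either*

- *(a) $A^\circ$ is pretrained and $q$ is arbitrary, or*
- *(b) $A^\circ=0$ and $q_d\le Kq_1$ for all $d$.*

*Let $p_0$ and $T_{\varepsilon/2}$ refer to gradient flow from $A^\circ$, and put $P=n\varepsilon^{-1}\max\{1,1/G'(p_0)\}$. Run REINFORCE from any random matrix $A_0$, not necessarily symmetric, with*
$$
\mathbb E\|A_0-A^\circ\|^2\le\delta P^{-C},\qquad 0<\eta\le\delta P^{-C}.
$$
*After $\lceil T_{\varepsilon/2}/\eta\rceil$ rollouts, the error is at most $\varepsilon$ with probability at least $1-\delta$. Moreover, $T_{\varepsilon/2}\le CP^4$.*

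In case (a), $G'(p_0)\ge c_sK^{-s}$, so polynomially many rollouts suffice under the condition of Corollary 3. In case (b), $G'(0)=q_1\ge1/(Kn)$. Hence, on uniform data, REINFORCE learns chain traversal from i.i.d. Gaussian attention weights of inverse-polynomial variance, using $\mathrm{poly}(n,1/\varepsilon,1/\delta)$ rollouts.

*Proof sketch (full proof in Appendix D).* Deviations from the flow grow at most by the exponential of the integrated Hessian norm, as in [3]. We expand the Hessian over pairs of transitions. Exchanging the two chains beyond a suitable cut cancels most terms. The remainder is bounded through $G'$ and $G''$, and its integral along the flow is $O(\log P)$. ∎

## 5 Limitations

We retain the task, the single linear attention layer, the fixed value matrix and the output mask of [1]. We do not treat $\alpha<\gamma$. The bounds in Theorem 1 differ by factors polynomial in $K$, so they are loose for very strongly backward-biased initializations. Our lower bounds concern the time of gradient flow, not the sample complexity of arbitrary algorithms. The exponent in Theorem 2 depends on $K$ and is not optimized. We report no experiments.

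## 6 Conclusion

On chain identification, outcome-based RL converges to step-by-step traversal on all training data once the model has any preference for its outgoing edge. The data sets the speed through $G'(p)$, the marginal reward for competence. Short examples start the process, and examples at all scales finish it fastest. Joint training of the attention and value matrices remains open.

## References

[1] Y. Ran-Milo, Y. Alexander, S. Mendel, N. Cohen. Outcome-based RL provably leads Transformers to reason, but only with the right data. arXiv:2601.15158, 2026.

[2] Y. Huang, Z. Wen, Y. Chi, Y. Wei, A. Singh, Y. Liang, Y. Chen. On the emergence of implicit curriculum in RLVR learning dynamics. arXiv:2602.14872, 2026.

[3] O. Elkabetz, N. Cohen. Continuous vs. discrete optimization of deep neural networks. NeurIPS, 2021.

[4] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8, 1992.

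[5] DeepSeek-AI. DeepSeek-R1: Incentivizing reasoning capability in LLMs via reinforcement learning. arXiv:2501.12948, 2025.

[6] D. Barzilai, Y. Wolf, R. Basri. When are compositional problems learnable from verifiable rewards? arXiv:2602.07992, 2026.

[7] T. Yang, Y. Huang, Y. Liang, Y. Chi. Agentic Transformers provably learn to search via reinforcement learning. arXiv:2606.00183, 2026.

[8] N. Rubin, Z. Ringel. RLVR landscapes for iterated multiplications can be benign: Insights from spin-glass theory. arXiv:2609.28625, 2026.

[9] S. Karlin, J. McGregor. Coincidence probabilities. *Pacific Journal of Mathematics* 9, 1959.

## A Related Work

### A.1 Training Dynamics under Outcome Rewards

The closest work is [1]. The model, the task and the reduction to three parameters are theirs. So is the observation that a long jump erases all information about the starting chain, which underlies our Lemma 1. They bound separate contributions from easy and hard examples, whereas we solve the harmonic equation exactly.

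Barzilai et al. [6] study when compositional problems can be learned from verifiable rewards. Yang et al. [7] prove that policy gradient learns depth-first search under a staged curriculum. Rubin and Ringel [8] study the reward landscape of tabular policies for iterated multiplication. These works concern other tasks and parameterizations.

### A.2 The Role of the Difficulty Distribution

Huang et al. [2] analyze group composition with a fixed module for single steps. They show that closely spaced difficulty levels relay the gradient signal, while large gaps cause plateaus. Corollary 5 is an instance of the effect they identified. Theorem 1 adds matching bounds for every distribution on the present task, which is what identifies an optimal one.

### A.3 Techniques

Elkabetz and Cohen [3] control the distance between gradient descent and gradient flow by the curvature along the flow. Appendix D.4 is a stochastic version of their argument. The new ingredient is the curvature bound, whose cancellation step is in the style of classical path-switching arguments [9]. Elimination for tridiagonal systems is standard in the study of birth–death chains.

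## B Proof of Theorem 1

Throughout, $n$ exceeds a sufficiently large absolute constant. Put $J=2R-1$, $N=2n(2n-1)$ and $\bar p=p+1/n$.

Since $0\le R\le1$, we have $\int\|\dot A\|^2dt\le1$, so the flow exists for all time. As observed in [1], $R$ is invariant under relabeling the vertices, so the flow preserves symmetry. The parameters $\alpha,\beta,\gamma$ occupy $N$, $N$ and $(2n-2)N$ entries respectively. Hence
$$
\dot\alpha=\frac{\partial_\alpha J}{2N},\qquad\dot\beta=\frac{\partial_\beta J}{2N},\qquad\dot\gamma=\frac{\partial_\gamma J}{2N(2n-2)} .\tag{2}
$$

### B.1 The Reward Is a Sum of Products

Set $\mu_1=\mu_n=\lambda$, $\mu_j=1$ for $1<j<n$, and $\mu_0=0$. Write $\mu(a_j)=\mu(b_j)=\mu_j$, so that $\sum_k\mu(k)=M$. Subtracting $2\gamma$ from the logits in (1) gives the transition weights
$$
W(v,v^+)=F\mu(v^+),\qquad W(v,v^-)=B\mu(v^-),\qquad W(v,k)=\mu(k)\ \text{ otherwise}.
$$
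Let $u(v)=\Pr_v(\text{end at }a_n)-\Pr_v(\text{end at }b_n)$. By symmetry, $u(a_j)=-u(b_j)=:u_j$. Also $u_n=1$ and $J=\sum_dq_du_{n-d}$.

**Lemma 1.** *Let $\alpha\ge\gamma$. For $j\in[n-1]$ put $\phi_j=\phi\mu_{j+1}$ and $\psi_j=\psi\mu_{j-1}$. Starting from $r_0=0$, define*
$$
\kappa_j=1+\psi_j(1-r_{j-1}),\qquad r_j=\frac{\phi_j}{\phi_j+\kappa_j}.
$$
*Then $\kappa_j\ge3/4$, $r_j\in[0,1)$, and $u_j=r_jr_{j+1}\cdots r_{n-1}$.*

*Proof.* Since $\mu_j\le M/4$, we have $\psi_j>-1/4$. The bounds follow by induction.

At nonterminal $v$, we have $\sum_kW(v,k)(u(k)-u(v))=0$. The sum may include $k=v$, which contributes zero. Since $\sum_k\mu(k)u(k)=0$, dividing by $M$ gives
$$
(1+\phi_j+\psi_j)u_j=\phi_ju_{j+1}+\psi_ju_{j-1}.\tag{3}
$$
Here $\psi_1=0$. Substituting $u_{j-1}=r_{j-1}u_j$ inductively yields $u_j=r_ju_{j+1}$. ∎

### B.2 Every Difficulty Increases $\alpha$

**Lemma 2.** *If $\alpha>\gamma$, then*
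$$
\partial_\alpha J>0,\qquad|\partial_\beta J|\le3\,\partial_\alpha J,\qquad|\partial_\gamma J|\le10\,\partial_\alpha J .
$$
*If also $\beta\ge\gamma$, then $\partial_\beta J\le0$.*

*Proof.* Let $\theta_j=\log(\phi_j/\kappa_j)$, and let $\partial$ be the derivative in any one parameter. Then $\partial r_j=r_j(1-r_j)\partial\theta_j$, so
$$
\partial J=\sum_jw_j\,\partial\theta_j,\qquad w_j=(1-r_j)\sum_{d\ge n-j}q_du_{n-d}\ge0,
$$
and $w_{n-1}>0$. Differentiating $\kappa_j$ gives
$$
\partial\theta_j=y_j+\omega_j\,\partial\theta_{j-1},\qquad y_j=\partial\log\phi_j-\frac{1-r_{j-1}}{\kappa_j}\,\partial\psi_j,\qquad\omega_j=\Big(1-\frac1{\kappa_j}\Big)r_{j-1}.
$$
Define $h_1=1$ and $h_j=1+\omega_jh_{j-1}$. If $\psi\ge0$, then all $\omega_j\ge0$ and $h_j\ge1$. If $\psi<0$, then $\omega_j\in[-\frac13,0]$ and $h_j\in[\frac23,1]$. In both cases the recursion gives
$$
|\partial\theta_j|\le\tfrac94\,h_j\max_i|y_i| .\tag{4}
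$$

For $\alpha$, every $y_j$ equals $L:=F/(F-1)\ge1$. Thus
$$
\partial_\alpha J=L\sum_jw_jh_j>0.\tag{5}
$$

For $\beta$, we have $\partial_\beta\psi_j=\psi_j+\mu_{j-1}/M\ge0$. Also
$$
\frac{(1-r_{j-1})|\psi_j|}{\kappa_j}=\Big|1-\frac1{\kappa_j}\Big|\le1 .
$$
Hence $-\frac43\le y_j\le0$. This gives the bound by (4), and gives the sign when $\psi\ge0$.

For $\gamma$, we have $|\partial_\gamma\log(\mu_i/M)|\le1$ for $i\in[n]$. Therefore $|\partial_\gamma\log\phi_j|\le L+1$ and $|\partial_\gamma\psi_j|\le\partial_\beta\psi_j+|\psi_j|$. So $|y_j|\le L+\frac{10}3\le\frac{13}3L$, and (4) applies. ∎

At $\alpha=\gamma$ the weak inequalities persist by continuity, and $\partial_\alpha J=q_1\lambda/(M\kappa_{n-1})$. So this point is critical if $q_1=0$. Otherwise the flow enters the region $\alpha>\gamma$ immediately. In that region, (2) and Lemma 2 give
$$
\dot\alpha>0,\qquad|\dot\beta|\le3\dot\alpha,\qquad|\dot\gamma|\le\tfrac6n\dot\alpha,\qquad\dot\beta\le0\ \text{ when }\beta\ge\gamma.\tag{6}
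$$
In particular $\alpha-\gamma$ increases, and the flow stays in the region.

### B.3 Comparison with the Competence

Put $\kappa=1+\psi(1-p)\ge3/4$. Definition 1 says that $p=\phi/(\phi+\kappa)$. For $\alpha>\gamma$, let
$$
\nu=1-\frac1\kappa=\frac{\psi(1-p)}\kappa=\frac{\psi p}\phi .
$$

**Lemma 3.** *If $A$ is $K$-bounded and $\alpha>\gamma$, then $1-|\nu|\asymp1$, and*
$$
\prod_{j=i}^lr_j\asymp p^{\,l-i+1},\qquad\mathrm{err}(A)\asymp1-p,\qquad Lp\asymp\bar p,\qquad\partial_\alpha J\asymp\bar p(1-p)G'(p).
$$

*Proof.* We have $M\asymp n$, $\mu_j\asymp1$ for $j\in[n]$, and $\kappa,\kappa_j\in[\frac34,1+K^2]$. It follows that
$$
1-|\nu|\asymp1,\qquad h_j\asymp1,\qquad r_j\asymp p,\qquad1-r_j\asymp1-p\asymp\frac1{1+\phi}.
$$

For $3\le j\le n-2$ we have $\phi_j=\phi$ and $\psi_j=\psi$, so $\phi/r_j-\phi/p=\psi(p-r_{j-1})$. Multiplying by $p/\phi$ and rearranging gives
$$
\frac{r_j}p=\frac{1-\nu r_j}{1-\nu r_{j-1}} .
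$$
These ratios telescope, and $1-\nu r\asymp1$ for all $r\in[0,1]$. The three boundary indices each contribute a factor $\asymp1$. This proves the product estimate.

At every nonterminal vertex, the forward weight is $\asymp F$ and the other weights sum to $\asymp n$. Hence $\mathrm{err}(A)\asymp n/(n+F)\asymp1-p$.

Next, $Lp=p+(1-p)/(M\kappa)\asymp\bar p$. Finally,
$$
\sum_jw_j=\sum_dq_du_{n-d}\sum_{j\ge n-d}(1-r_j)\asymp p(1-p)G'(p),
$$
and (5) gives the last estimate. ∎

**Lemma 4.** *Along the flow in the region $\alpha>\gamma$, the competence strictly increases. Whenever $A(t)$ is $K$-bounded,*
$$
\dot p\asymp n^{-2}\,\bar p^{\,2}(1-p)^2G'(p).
$$

*Proof.* Let $\theta=\log\frac p{1-p}=\log(\phi/\kappa)$. Differentiating gives
$$
(1-\nu p)\dot\theta=\frac{\dot\phi}\phi-\frac{1-p}\kappa\dot\psi=L(\dot\alpha-\dot\gamma)-y(\dot\beta-\dot\gamma)-(1-\nu)\frac{\dot M}M,
$$
where
$$
y=\frac{(1-p)B}{\kappa M}=\nu+\frac{1-p}{\kappa M}\in(0,2].
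$$
We have $|\dot M/M|\le|\dot\gamma|$ and $|\nu|\le1$. By (6), the terms containing $\dot\gamma$ or $\dot M$ total at most $30L\dot\alpha/n$ in absolute value. If $\beta\ge\gamma$, then $0\le-y\dot\beta\le6\dot\alpha$. If $\beta<\gamma$, then $|y\dot\beta|\le4\dot\alpha/M$. Therefore, regardless of $K$,
$$
\tfrac12L\dot\alpha\le(1-\nu p)\dot\theta\le8L\dot\alpha .
$$
Now use $\dot p=p(1-p)\dot\theta$, Lemma 3 and (2). ∎

### B.4 Completing the Proof

Let $\Delta=\alpha(t)-\alpha(0)$. By (6),
$$
|\gamma(t)-\gamma(0)|\le6\Delta/n,\qquad\beta(t)\le\max\Big\{\beta(0),\ \max_{t'\le t}\gamma(t')\Big\}.\tag{7}
$$
So $A(t)$ is $K_t$-bounded with $K_t=Ke^{12\Delta/n}$. By Definition 1,
$$
e^{(1-6/n)\Delta}\le F=1+(B-1)p+\frac{Mp}{1-p}\le\frac{4K_tn}{1-p}.
$$
Hence $e^{\Delta/2}\le4Kn/(1-p)$, and
$$
K_t\le k(p)^{49},\qquad\text{where }k(p)=K(1-p)^{-1/n}.\tag{8}
$$
Apply Lemmas 3 and 4 with $K_t$ in place of $K$. For an absolute constant $C_1$ and all $t>0$,
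$$
\frac{\mathrm{err}(A(t))}{1-p}\quad\text{and}\quad\frac{n^2\dot p}{\bar p^{\,2}(1-p)^2G'(p)}\quad\text{lie in }\big[k(p)^{-C_1},\,k(p)^{C_1}\big].\tag{9}
$$

Take $C=2C_1$ and $n_0\ge2C_1$. While $1-p\ge\varepsilon/\Lambda$, we have $k(p)^{C_1}\le\Lambda^{1/2}\Lambda^{C_1/n}\le\Lambda$.

For the upper bound, (9) shows that $p$ reaches $1-\varepsilon/\Lambda$ within time $\Lambda n^2I(\varepsilon/\Lambda)$. From then on,
$$
\mathrm{err}\le K^{C_1}(\varepsilon/\Lambda)^{1-C_1/n}\le\varepsilon .
$$
For the lower bound, $\mathrm{err}>\varepsilon$ as long as $1-p>\Lambda\varepsilon$. By (9), this lasts for time at least $\Lambda^{-1}n^2I(\Lambda\varepsilon)$.

It remains to compare $I$ at nearby arguments. The function $g=\bar p^{\,2}G'$ is increasing. For $x\le(1-p_0)/2$ and $\ell\ge1$, this gives
$$
I(x)\ge\frac1{2x\,g(1-x)},\qquad I(x/\ell)-I(x)\le\frac\ell{x\,g(1-x)} .
$$
Thus $I(x/\ell)\le3\ell I(x)$. If $\varepsilon\ge e^{-n}$, then $\Lambda\le(eK)^C$. Taking $\ell=\Lambda$ and $x\in\{\varepsilon,\Lambda\varepsilon\}$ proves the last assertion. ∎

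## C Proofs of the Corollaries

**The initializations of [1] are pretrained.** That paper assumes $\gamma>0$, so $\lambda<1$. It also assumes constants $\zeta,\upsilon>0$ such that, from every starting vertex, the forward probability exceeds the backward probability by $\zeta$, and the probability of switching chains exceeds $\upsilon$.

At a middle vertex, the other chain has weight at most $n$, so $F+B\le n/\upsilon$. At $a_{n-1}$, the total weight is at least $n$, so $\lambda F>B+\zeta n$. Hence $\alpha>\beta$, $\lambda>\zeta\upsilon$ and $\zeta n<F\le n/\upsilon$. For large $n$, the ratio $p/(1-p)=\phi/\kappa$ therefore lies between positive constants depending only on $\zeta$ and $\upsilon$.

**Corollary 1.** Here $p_0>0$, so $I$ is finite at every positive argument.

**Corollary 2.** We have $\bar p^{\,2}G'(p)\ge c_sp^{s+1}$. Use $p\ge1/K$ below $1-\frac1{2s}$, and $p^{s+1}\ge\frac14$ above it. This gives
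$$
I(\varepsilon)\le c_s^{-1}\big(2sK^{s+1}+4/\varepsilon\big),
$$
and Theorem 1 yields the upper bound. In the converse example, $G'(p)\le c+ne^{-\varepsilon(n-2)}\le2c$ for $p\le1-\varepsilon$. So $I(\varepsilon)\gtrsim1/(c\varepsilon)$.

**Corollary 3.** Let $p_1=1-1/(2K)$, so that $p_1-p_0\ge1/(2K)$. Since $\sup_dd\,p_1^{(d-1)/2}\lesssim1$, for $p\le p_1$ we have
$$
G'(p)\lesssim c_s+p_1^{s/2}\le c_s+e^{-s/(4K)} .
$$
Integrating over $[p_0,p_1]$ gives the lower bound. If $T_\varepsilon$ is polynomial, taking $s$ to be a large multiple of $\log n$ forces $c_s\ge n^{-O(1)}$. The other direction is Corollary 2.

**Corollary 4.** Here $p_0=0$ and $G'\ge q_1$. Also $\int_0^{1-\varepsilon}\bar p^{-2}(1-p)^{-2}dp=O(n+1/\varepsilon)$.

**Corollary 5.** For item 1, use $\bar p\le2$ and $\int_0^1G'=1$. By Cauchy–Schwarz,
$$
4I(\varepsilon)\ge\Big(\int_{p_0}^{1-\varepsilon}\frac{dp}{1-p}\Big)^2\ge\log^2(n/K).
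$$
For item 2, $G'(p)\asymp\min\{n,(1-p)^{-1}\}/\log n$, so $I(\delta/n)\lesssim(\log n+1/\delta)\log n$.

For item 3, suppose $1-p\ge\log n/(an)$. Then $dp^{d-1}\le1$ for all $d>\lceil an\rceil$, so $G'(p)\le s$. Integrating over this range gives $I(\delta/n)\gtrsim an/(s\log n)$. ∎

## D Proof of Theorem 2

Put $\hat p=\max\{p,n^{-1/2}\}$. Note that $1-\hat p\asymp1-p$ and $\hat p^{\,2}\le\bar p\le2\hat p$. For $d\ge1$, let
$$
\mathcal E_d=\bar p\,\hat p^{\,d-1}+\hat p^{\,\max(d,2)} .
$$

**Lemma 5.** *If $A$ is $K$-bounded, $\alpha>\gamma$ and $\alpha\ge\beta$, then the full Hessian satisfies*
$$
\|\nabla^2R(A)\|\lesssim n^{-2}(1-p)\sum_dq_d\,\mathcal E_d\,\big(d+(1-p)d^2\big).
$$

Appendices D.1–D.3 prove this lemma. In them, $a_j$ and $b_j$ denote positions, and a uniformly random bijection $\pi$ assigns vertex labels to the positions.

### D.1 The Green Function

For nonterminal $v$, define $(\mathcal Lf)(v)=\sum_kW(v,k)(f(k)-f(v))$. Let $\mathsf T$ be the tridiagonal matrix of (3), with diagonal $1+\phi_j+\psi_j$, superdiagonal $-\phi_j$ and subdiagonal $-\psi_j$. On functions that vanish at the terminals,
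$$
-\mathcal L=M(\mathsf T\oplus\mathsf T)-\mathbf 1\mu^\top .
$$
Let $\Gamma=(-\mathcal L)^{-1}$ and $\Gamma_0=M^{-1}(\mathsf T\oplus\mathsf T)^{-1}$. Extend both by zero rows at the terminals.

The elimination in Lemma 1 shows that
$$
(\mathsf T^{-1})_{ij}=\frac1{\phi_j+\kappa_j}\sum_{l=\max(i,j)}^{n-1}\ \prod_{t=i}^{l-1}r_t\prod_{t=j+1}^l\frac{\psi_t}{\phi_t+\kappa_t}.
$$
Each factor in the last product equals $\nu\,(r_t/p)\,\mu_{t-1}/\mu_{t+1}$. Lemma 3 therefore gives
$$
|\Gamma_0(w,v)|\lesssim\frac{1-p}n\;p^{(d(w)-d(v))_+}\,|\nu|^{(d(v)-d(w))_+}.\tag{10}
$$
Moreover, $|\nu|\le\hat p$. Indeed, if $\psi\ge0$, then $\psi\le\phi$ and $\nu=\psi p/\phi\le p$. If $\psi<0$, then $|\nu|\le4/(3M)$.

Let $S=\sum_k\mu(k)|u(k)|$, summed over all positions. By (3), $\Gamma_0\mathbf 1=(1-|u|)/M$, so $1-\mu^\top\Gamma_0\mathbf 1=S/M$. The Sherman–Morrison formula gives
$$
\Gamma(w,v)=\Gamma_0(w,v)+(1-|u(w)|)\,\chi(v),\qquad\chi=\mu^\top\Gamma_0/S.\tag{11}
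$$
Summing (10) over $w$ shows that $|\chi(v)|\lesssim1/(nS)$.

Finally, let $\sigma=\frac12\sum_dq_d(\delta_{a_{n-d}}-\delta_{b_{n-d}})$ and $m=\sigma^\top\Gamma$. The second term of (11) is unchanged by exchanging the chains. Hence $m=\sigma^\top\Gamma_0$.

### D.2 Expanding the Second Derivative

Fix a direction $\Xi$ with $\|\Xi\|^2=N$, and put $X(v,e)=\Xi_{\pi v,\pi e}$. Counting entries gives
$$
\mathbb E X(v,e)^2\le1\ \text{ if }v\in e,\qquad\mathbb EX(v,e)^2\le1/n\ \text{ otherwise}.\tag{12}
$$
The joint law of these variables is invariant under all permutations of the positions.

At $A+\vartheta\Xi$, the weights become $W(v,k)e^{\vartheta\xi(v,k)}$, where $\xi(v,k)=\sum_{e\ni k}X(v,e)$. If $p>1/2$, we subtract $\xi(v,v^+)$ from every $\xi(v,k)$. This leaves the policy unchanged and makes $\xi(v,v^+)=0$.

For any attention matrix, $J=\mathbb E_\pi[\sigma^\top u]$. Differentiating $\mathcal Lu=0$ twice at $\vartheta=0$ gives
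$$
J''=\mathbb E\big[m\mathcal L''u\big]+2\,\mathbb E\big[m\mathcal L'\,\Gamma\,\mathcal L'u\big].\tag{13}
$$
Here $\mathcal L'$ and $\mathcal L''$ are defined like $\mathcal L$, with weights $W\xi$ and $W\xi^2$. In both terms, we will show that the coefficient of $m(v)$ is
$$
\lesssim n\,\mathcal E_{d(v)}\big(1+(1-p)d(v)\big).\tag{14}
$$

In the first term, this coefficient is $\sum_kW(v,k)\,\mathbb E\xi(v,k)^2\,(u(k)-u(v))$.

Suppose that $|d(k)-d(v)|\ge2$ when $p\le1/2$, or that $|d(k)-d(v)|\ge4$ when $p>1/2$. Exchange the chains at the depths within one of $d(k)$. This shows that $W(v,k)\,\mathbb E\xi(v,k)^2$ is the same for $k$ and its mirror image. So these terms $u(k)$ cancel in pairs. All remaining values of $|u|$ are $\lesssim\hat p^{\,d(v)-1}$.

Also $\sum_kW(v,k)\,\mathbb E\xi(v,k)^2\lesssim n\bar p$. For $p\le1/2$, this follows from (12) and $B\le F\lesssim n\bar p$. For $p>1/2$, the forward term vanishes and the other weights sum to $\lesssim n$. This proves (14) for the first term.

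### D.3 Cancellation in the Second Term

**Moves.** A *move* is a triple $x=(v,k,e)$, with $v$ nonterminal, $k\ne v$, and $e$ an edge of the graph. If $p\le1/2$, we require $k\in e$. If $p>1/2$, we require $k\ne v^+$, and that $e$ contain $k$ or $v^+$. Define
$$
\mathsf a_x=W(v,k)\big(\mathbb 1\{k\in e\}-\mathbb 1\{p>\tfrac12\}\,\mathbb 1\{v^+\in e\}\big).
$$
Then $W(v,k)\xi(v,k)=\sum_e\mathsf a_xX(v,e)$, and there are at most four moves for each pair $(v,k)$.

A *gap* is the space between two consecutive depths. A move *covers* the following gaps:

- the gap crossed by $e$;
- the gap between $v$ and $k$, if their depths differ by one;
- the gap between $v$ and $v^+$, if $p>1/2$.

Let $|x|\in\{1,2,3\}$ be the number of distinct gaps covered. Call $x$ *short* if $|d(k)-d(v)|\le1$, and *long* otherwise. We claim that
$$
\mathsf s_x:=|\mathsf a_x|\,\big(\mathbb EX(v,e)^2\big)^{1/2}\,\hat p^{-|x|}\lesssim\begin{cases}n&\text{for short }x,\\1&\text{for long }x.\end{cases}\tag{15}
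$$
For $p>1/2$, this follows from $B\le Kn$. For $p\le1/2$, a short move has $|\mathsf a_x|\lesssim n\hat p$. If $v\in e$, it covers one gap. Otherwise it covers at most two, and (12) supplies a factor $n^{-1/2}\le\hat p$. A long move has $|\mathsf a_x|\lesssim1$, covers one gap, and has $v\notin e$. This proves (15).

In particular, the sum of $\mathsf s_x$ over moves with a given $v$, or with a given $k$, is $\lesssim n$.

**The expansion.** The second expectation in (13) is a sum over pairs of moves $x=(v,k,e)$ and $x'=(v',k',e')$, and over choices $w\in\{k,v\}$ and $z\in\{k',v'\}$. Its terms are
$$
\pm\,m(v)\,\mathsf a_x\mathsf a_{x'}\,\mathbb E[X(v,e)X(v',e')]\;\Gamma(w,v')\,u(z).
$$
The part $\chi(v')$ of (11) cancels between the two choices of $w$. So we may replace $\Gamma(w,v')$ by $\Gamma_0(w,v')-|u(w)|\chi(v')$. We treat the resulting $\Gamma_0$-terms and $\chi$-terms separately, fixing $v$ and the choices that define $w$ and $z$.

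**The involution.** Call a gap *free* if it separates $v$ from $z$ and neither move covers it. For a $\Gamma_0$-term, require also that it not separate $w$ from $v'$. If a term has a free gap, take the one nearest the terminals. Exchange the two chains on the side of this gap containing $z$, and apply this permutation to both moves.

The operation preserves depths, and hence the set of free gaps. Since the gap is not covered, it maps moves to moves and preserves $\mathsf a_x$ and $\mathsf a_{x'}$. It preserves the expectation, by permutation invariance. It preserves $|u|$ and $\chi$, which depend only on depth. In a $\Gamma_0$-term it preserves $\Gamma_0(w,v')$, because $w$ and $v'$ lie on the same side of the gap. Finally, it fixes $v$ and negates $u(z)$.

Thus all terms with a free gap cancel in pairs. For each remaining term, Cauchy–Schwarz and Lemma 3 give
$$
\big|\mathsf a_x\mathsf a_{x'}\,\mathbb E[X(v,e)X(v',e')]\,u(z)\big|\lesssim\mathsf s_x\mathsf s_{x'}\,\hat p^{\,d(z)+|x|+|x'|}.\tag{16}
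$$

**The $\Gamma_0$-terms.** Let $l=|d(w)-d(v')|$. With no free gap, the exponent in (16) is at least $\max(d(v)-l,2)$. By (10), $|\Gamma_0(w,v')|\lesssim(1-p)\hat p^{\,l}/n$. Sum over $(k',e')$, then over $v'$, and then over $(k,e)$. The result is
$$
\lesssim n(1-p)\sum_{l\ge0}\hat p^{\,\max(d(v),\,l+2)}\lesssim n\,\hat p^{\,\max(d(v),2)}\big(1+(1-p)d(v)\big).
$$

**The $\chi$-terms with $w=k$ and $x$ long.** The exponent in (16) is at least $\max(d(v),2)$. By (15),
$$
\sum_{k,e}\mathsf s_x|u(k)|\lesssim S,\qquad\sum_{x'}\mathsf s_{x'}|\chi(v')|\lesssim\frac nS .
$$
These terms total $\lesssim n\,\hat p^{\,\max(d(v),2)}$.

**The other $\chi$-terms.** Here $|u(w)|\lesssim\hat p^{\,d(v)-1}$ and $|x|+|x'|\ge2$. Since $\sum_z\hat p^{\,d(z)}\asymp S$, we have
$$
\sum_{x'}\mathsf s_{x'}\,\hat p^{\,d(z)}\,|\chi(v')|\lesssim1 .
$$
These terms total $\lesssim n\,\hat p^{\,d(v)+1}\le n\,\mathcal E_{d(v)}$.

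This proves (14) for the second term. Since $m=\sigma^\top\Gamma_0$, (10) gives
$$
|m(v)|\lesssim\frac{1-p}n\sum_dq_d\;p^{(d-d(v))_+}|\nu|^{(d(v)-d)_+}.
$$
For $d(v)\le d$, we have $p^{\,d-d(v)}\mathcal E_{d(v)}\le\mathcal E_d$. For $d(v)>d$, we have $\mathcal E_{d(v)}\le\mathcal E_d$, and the powers of $|\nu|$ are summable because $1-|\nu|\asymp1$. Summing (14) against $|m(v)|$ therefore gives
$$
|J''|\lesssim(1-p)\sum_dq_d\,\mathcal E_d\big(d+(1-p)d^2\big).
$$
Dividing by $\|\Xi\|^2=N$ proves Lemma 5. ∎

### D.4 REINFORCE Follows the Flow

From now on, constants may depend on $K$. Let $A(t)$ be the flow from $A^\circ$, and let $T=T_{\varepsilon/2}$. Since $I(x)\le n^2/(xG'(p_0))$, Theorem 1 gives $T\lesssim P^4$.

By (1), a perturbation of norm $\varrho$ changes every transition probability by a factor of at most $e^{4\varrho}$. We have $\mathrm{err}(A(T))\gtrsim\varepsilon$, and the flow moves distance at most $1$ in unit time. Hence $\mathrm{err}(A(T+1))\gtrsim\varepsilon$.

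By (9), monotonicity of $p$, and $\varepsilon\ge e^{-n}$, it follows that $1-p\gtrsim\varepsilon$ on $[0,T+1]$. By (8), the flow is $K^{O(1)}$-bounded on this interval. By (7), $\alpha\ge\beta$ is preserved. So Lemma 5 applies.

**The integrated curvature.** If $p\ge n^{-1/2}$, then $\mathcal E_d\lesssim p^d$. The range $p<n^{-1/2}$ occurs only in case (b). There $\mathcal E_d\le2\bar p\,\hat p^{(d-2)_+}$ and $q_d\le Kq_1$, so the sum in Lemma 5 is $\lesssim\bar pq_1\le\bar pG'(p)$. In both ranges,
$$
\|\nabla^2R(A(t))\|\lesssim n^{-2}\big[\bar p(1-p)G'(p)+\bar p^{\,2}(1-p)^2G''(p)\big].
$$
Change variables using Lemma 4, and recall that $G'(1)\le n$. This gives
$$
\int_0^{T+1}\|\nabla^2R(A(t))\|\,dt\lesssim\int_{p_0}^{p(T+1)}\Big(\frac1{\bar p(1-p)}+\frac{G''(p)}{G'(p)}\Big)dp\lesssim\log P.\tag{17}
$$

**Bounds near the flow.** Consider any matrix within distance $1$ of this part of the trajectory. Each step terminates with probability $\gtrsim1/(n+F)\gtrsim\varepsilon/n$. So rollout lengths have uniformly geometric tails, with $j$-th moments $\lesssim(n/\varepsilon)^j$ for $j\le3$. The first three derivatives of a one-step log-probability are bounded by absolute constants, because each logit involves at most two entries of $A$.

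We may therefore differentiate under the sum over rollouts, and the REINFORCE gradient is unbiased. There is also a number $U=P^{O(1)}\ge8$ that bounds the second moment of this gradient, the norms of the first three derivatives of $R$, and $T+1$.

**Tracking.** Let $i_*=\lceil T/\eta\rceil$, $e_i=A_i-A(i\eta)$ and $H_i=\|\nabla^2R(A(i\eta))\|$. If $\|e_i\|\le U^{-2}$, then
$$
\|\nabla R(A_i)-\nabla R(A(i\eta))\|\le(H_i+1/U)\|e_i\|.
$$
One Euler step along the flow has error at most $U^2\eta^2$. Conditionally on the past, we obtain
$$
\begin{aligned}
\mathbb E\|e_{i+1}\|^2&\le\big((1+\eta H_i+\eta/U)\|e_i\|+U^2\eta^2\big)^2+U\eta^2\\
&\le e^{2\eta H_i+3\eta/U}\|e_i\|^2+3U^5\eta^2 .
\end{aligned}
$$
The second line uses $(x+y)^2\le(1+\eta/U)x^2+(1+U/\eta)y^2$.

The Hessian is $U^2$-Lipschitz in time, and $i_*\eta\le U$. For $\eta\le U^{-3}$, (17) therefore gives $\sum_{i<i_*}\eta H_i=O(\log P)$.

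Stop the process at the first $i$ with $\|e_i\|>U^{-2}$. The stopped process satisfies the same recursion. Iterating it and applying Markov's inequality gives
$$
\Pr\Big(\max_{i\le i_*}\|e_i\|>U^{-2}\Big)\le P^{O(1)}\big(\mathbb E\|e_0\|^2+\eta\big)\le\delta,
$$
provided $C(K)$ is large enough. On the complementary event,
$$
\mathrm{err}(A_{i_*})\le e^{4/U^2}\,\mathrm{err}(A(i_*\eta))\le\varepsilon .\qquad\blacksquare
$$
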